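# ADAPTIVE IMPORTANCE SAMPLING WITH MULTIVARIATE t IMPORTANCE FUNCTIONS CAN BE INCONSISTENT IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Berger proved that Adaptive Importance Sampling (AIS) is consistent when one constant bounds the weights of all stages. They expected much less to suffice, and recommended unconstrained families of importance functions. We show that their multivariate $t$ scheme can then fail, although every member of the family has bounded weights. For any degrees of freedom and all sufficiently large dimensions, we construct a continuous integrand with sub-Gaussian tails, positive off a hyperplane, for which the weighted sample collapses onto that hyperplane. The stage sizes may be any bounded sequence with a large enough first term, and the probability of failure can be made arbitrarily close to one. The integrand depends on the starting value and on the bound on the stage sizes. A covariance floor decreasing as a given power of the sample size does not prevent the failure, if the dimension is large enough for that power.

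## 1 Introduction

### 1.1 The Adaptive Scheme

Let $f\ge0$ be integrable on $R^p$, and consider the computation of
$$E\varphi=\int\varphi(\theta)f(\theta)\,d\theta\Big/\int f(\theta)\,d\theta .$$
At stage $k$, the AIS scheme of Oh and Berger (1989, 1992) takes $n_k$ independent draws from a density $g^{(k-1)}$ and gives each the weight $w=f/g^{(k-1)}$. Its estimates of $E\varphi$ and $\int f$ are
$$\hat E^{(k)}\varphi=\sum w\,\varphi(\theta)\Big/\sum w,\qquad \bar w^{(k)}=\sum w\Big/n^{(k)},$$
where the sums run over all $n^{(k)}=n_1+\dots+n_k$ draws.

We study the version used in their examples. Fix $\nu>0$ and $c>0$, put $s=(p+\nu)/2$, and let
$$g_{\mu,\Sigma}(\theta)\propto|\Sigma|^{-1/2}\{1+(\theta-\mu)'(c\Sigma)^{-1}(\theta-\mu)/\nu\}^{-s}.$$
Then $g^{(k)}=g_{\mu^{(k)},\Sigma^{(k)}}$, where $(\mu^{(0)},\Sigma^{(0)})$ is given and, for $k\ge1$,
$$\mu^{(k)}=\hat E^{(k)}\theta,\qquad \Sigma^{(k)}=\hat E^{(k)}\theta\theta'-\mu^{(k)}\mu^{(k)\prime}.\tag{1}$$
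If $n_1>p$ and $f>0$ almost everywhere, every $\Sigma^{(k)}$ is almost surely positive definite. The scheme is run without a stopping rule.

### 1.2 The Boundedness Assumption

Assumption III of Oh and Berger (1989) requires $f/g^{(k)}$ to be bounded uniformly in $k$. For a bounded $f$ with light tails, $f/g_{\mu,\Sigma}$ is bounded uniformly over each compact set of parameters, but not over the whole family. In their section 3.1 they note this gap, predict that consistency holds far more generally, and advise leaving the parameters free while watching their behavior. The question is whether the tail condition alone is enough.

### 1.3 Earlier Work

Thijssen and Kappen (2018) replace the uniform bound by a uniform moment bound of any order above one. Delyon and Portier (2018) prove consistency and asymptotic optimality under a compact parameter set and uniform moment conditions. Marin, Pudlo and Sedki (2019) do not need compactness, but they update from the latest stage only, and their almost sure result requires $\sum1/n_k<\infty$. Another approach mixes in a fixed heavy-tailed density; see Hesterberg (1995) and Delyon and Portier (2021).

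The closest negative result known to us is Example 2 of Thijssen and Kappen (2018). There the importance functions are normal, and their means are sent to infinity along a prescribed sequence. That example does not address what the rule (1) does by itself. It is well known that a few dominant weights can make an estimated covariance nearly singular (El-Laham, Elvira and Bugallo, 2018). The issue here is whether a pooled estimate can fail ever to recover. Vihola (2011) raised the analogous question for the adaptive Metropolis algorithm.

Our use of conditional unbiasedness and martingales follows Oh and Berger. Truncating the weights to separate the mass that is seen from the mass that is missed is also a standard device; see Chatterjee and Diaconis (2018).

### 1.4 Preview of Results

Section 2 constructs the integrand. Section 3 shows that, in sufficiently high dimension, with bounded stage sizes and a large first stage, AIS is inconsistent for it with probability close to one (Theorem 3.1). The result holds for every $\nu>0$, including the values $1$ and $7$ used by Oh and Berger. Section 4 discusses its scope. The longer proofs are in the appendix.

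## 2 The Example

### 2.1 The Mechanism

This subsection is for orientation only. The integrand is constant on each of a sequence of thin boxes $C_1,A_1,B_1,C_2,\dots$, which approach a hyperplane $z=0$.

While AIS is integrating $A_j$, one draw falls in $B_j$ and receives a very large weight. The importance function contracts around this point, and $A_j$ and $B_j$ cease to contribute appreciably. The box $C_{j+1}$ has much less mass but much more volume, so it is still sampled adequately. It is later displaced by the thinner and slightly heavier box $A_{j+1}$, and the cycle repeats. Throughout, $\sum w$ grows while $\sum wz^2$ stays bounded.

Two further devices are needed. First, each large weight remains influential for about $r$ cycles. Together these weights lower $g$ so much that the next large weight requires no large value of $f$. Second, the boxes change shape from cycle to cycle, which keeps the recent boxes $B_i$ from contributing again.

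### 2.2 Constants

Fix $\nu,\alpha>0$, and put $b=\max\{24,4/\alpha\}$ and $\kappa=1/\{10(\nu+2)\}$. We choose, in this order:

- a large integer $r$, depending on $\nu$ and $\alpha$;
- any sufficiently large $p$, the threshold depending on $\nu,\alpha,r$;
- a large number $T_1$, depending on all other quantities, including $\sup_kn_k$.

Define
$$T_j=T_1(1+24/r^2)^{j-1},\qquad \delta_j=T_{j+1}-T_j=24T_j/r^2,\qquad T_j'=T_j+\delta_j/2,$$
$$\omega_j=T_{j+1}+r\delta_j,\quad \eta_j=\delta_j/100,\quad \zeta_j=\delta_j/r^2,\quad \Lambda_j=e^{8T_j/p},\quad L_j=e^{\delta_j/(4s-2)}.$$
The subscript is dropped when it is the current index $j$. Note that $r\delta=24T/r$ is large compared with $\delta$ and small compared with $T$.

Constants in $O(\cdot)$ depend only on $\nu$ and $\alpha$. The letter $K$ denotes constants that do not depend on $T_1$, $j$ or the stage. We write $X\asymp Y$ for $Y/K\le X\le KY$, with matrices ordered as quadratic forms.

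We write $X\lesssim Y$ if $X\le e^{CT/p}Y$, where $C$ depends only on $\nu,\alpha,r$, and $X\approx Y$ if also $Y\lesssim X$. Thus $K$, $T^p$, $\Lambda$ and $L$ are all $\approx1$, whereas
$$\Lambda^{2s}\approx e^{8T},\qquad L^{2s}\approx e^{\delta/2}.$$
Only finitely many constants $C$ occur. We take $p$ so large that each factor $e^{CT/p}$ is at most $e^{\zeta/10}$.

The effect of the earlier large weights will be described by
$$J_j(t)=\frac\nu2(\omega_{j-1}-t)_++\frac12\sum_{1\le i<j-1}(\omega_i-t)_+,\qquad \Psi_j(t)=\frac32t-J_j(t),$$
with $J_1=0$.

**Lemma 2.1** *Let $T_j-\delta\le t\le T_{j+1}+\delta$.*

*(i) Only indices $i\ge j-r-2$ contribute to $J_j(t)$, and the slope of $\Psi_j$ lies in $[3/2,r]$.*

*(ii) $0\le J_j(t)\le6T+O(r\delta)$. If $j>r+2$, then $J_j(t)=6T+O(r\delta)$.*

*(iii) If $j\ge2$, then $\Psi_j(T_j+\delta/5)\le\Psi_{j-1}(T'_{j-1})-c_0r\delta$, where $c_0=\min\{\nu/4,1/10\}$.*

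**Proof.** Since $\omega_i\le T_{i+r+1}$, the indices $i<j-r-2$ have $\omega_i\le T_{j-2}$. This gives (i).

For $1\le l\le r+2$ we have $\delta_{j-l}=\delta(1+O(1/r))$, so $\omega_{j-l}-t=(r-l)\delta+O(\delta)$. Summation gives (ii), because $r^2\delta/4=6T$.

In (iii) the two arguments differ by at most $0.7\delta$. For $j=2$, the claim follows from $J_1=0$ and $J_2=\nu r\delta/2+O(\delta)$. For $j\ge3$, write
$$J_j(t)=\frac12\sum_{i<j}(\omega_i-t)_++\frac{\nu-1}2(\omega_{j-1}-t).$$
In passing from $J_{j-1}(T'_{j-1})$ to $J_j(T_j+\delta/5)$, the last term changes by $O(\delta)$. The first part gains a new term $r\delta/2+O(\delta)$ and loses at most $0.35(r+2)\delta$. The net increase is at least $0.15r\delta-O(\delta)$. □

### 2.3 The Integrand

Let $R=2r$, and let $d$ be the largest multiple of $2^R$ not exceeding $p-R-2$. Write $\theta=(y,u,h,z)$, where $u\in R^d$, the coordinates $h,z$ are scalars, and $y$ holds the remaining coordinates, at least $R$ in number.

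Label the coordinates of $u$ by binary strings of length $R$, using each string equally often. Let $[j]\in\{1,\dots,R\}$ be congruent to $j$ modulo $R$. Let $I_j$ be the set of coordinates whose label has a one in position $[j]$.

Let $U_j$ be the box centered at $0$ with half-width $1/\Lambda_j$ in the coordinates $I_j$ and half-width $1$ in the others. Then $\mathrm{vol}(U_j)\approx e^{-4T}$.

Each box $S\in\{C_j,A_j,B_j\}$ has the form
$$S=Y_S\times U_j\times[h_S,2h_S]\times[z_S,\;z_S+a_S/h_S].$$
For $C_j$ and $A_j$, the set $Y_S$ is the cube $[0,1/(4R)]^{p-d-2}$. For $B_j$ it is this cube shifted by one unit in coordinate $[j]$. On $S$ the integrand equals $f_S=m_S/\mathrm{vol}(S)$. Table 1 gives the parameters.

**Table 1: Parameters of the boxes**

| $S$ | $h_S$ | $-2\log z_S$ | $a_S$ | $\log m_S$ |
|---|---|---|---|---|
| $C_j$ | $1/L_j$ | $T_j'+\delta_j/4$ (but $T_1'$ if $j=1$) | $h_Sz_S$ | $-bT_j$ |
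| $A_j$ | $1$ | $T_{j+1}+\delta_j/8$ | $m_{C_j}e^{\delta_j/2-\Psi_j(T_j')}$ | $-bT_j+\kappa\delta_j$ |
| $B_j$ | $z_S$ | $\omega_j+\delta_j$ | $m_{A_j}e^{-\Psi_j(T_{j+1})}$ | $-bT_j+(\kappa+r)\delta_j$ |

By Lemma 2.1, $a_S\le e^{-19T}\le h_Sz_S$ for $S=A_j,B_j$. Hence $z_S\le z\le2z_S$ on every box. Boxes with the same letter are separated by $z$, and boxes with different letters by $h$ or $h/z$. All lie in a fixed bounded set. Lemma 2.1 also gives
$$\log f_{C_j}=(4.5-b)T+O(\delta),\qquad \log f_{A_j},\ \log f_{B_j}\ge-T/2+O(r\delta),\tag{2}$$
with equality in the second relation when $j>r+2$. In particular, the heights $f_S$ tend to zero.

Choose smooth functions $0\le\psi_S\le1$ with $\psi_S=1$ on $S$. Take their supports disjoint and contained in $\{|\theta|<T_1,\ z_S/2<z<3z_S\}$. Define $f=0$ on $z=0$, and elsewhere
$$f=\sum_Sf_S\psi_S+\Big(1-\sum_S\psi_S\Big)\exp(-|\theta|^2-z^{-2}).$$
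This function is continuous and is bounded by a multiple of $e^{-|\theta|^2}$. Off $z=0$ it is positive and smooth.

Let $Q_j$ be the set of points outside all the boxes for which $|\theta|>T_j$ or $|z|\le e^{-T_j/4}$. We may arrange that
$$\int_{Q_j}(1+|\theta|^2)f(\theta)\,d\theta\le e^{-(b+3)T_j}\quad\text{for all }j.\tag{3}$$
Indeed, the exponential term contributes less than half of this bound. The support of a given $\psi_S$ meets only finitely many $Q_j$. By shrinking it towards $S$, the $i$th cutoff can be made to contribute at most a fraction $2^{-i-1}$ of each bound.

## 3 Failure of Convergence

### 3.1 Notations

Start AIS at the mean and covariance matrix of the uniform distribution on $C_1$. Put $\tilde\theta=(1,\theta')'$, with first coordinate numbered $0$. Let
$$M=\sum w\,\tilde\theta\tilde\theta',\qquad q(\theta)=\tilde\theta'M^{-1}\tilde\theta,$$
where the sum is over the completed stages. The Schur complement of $M_{00}$ in $M$ is $M_{00}\Sigma$. Hence $|M|=M_{00}^{p+1}|\Sigma|$ and $M_{00}\,q=1+(\theta-\mu)'\Sigma^{-1}(\theta-\mu)$. The current importance function therefore satisfies
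$$g(\theta)\asymp M_{00}^{(1-\nu)/2}|M|^{-1/2}q(\theta)^{-s}.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$q(\theta)\ge(\xi'\tilde\theta)^2/\xi'M\xi\quad\text{for every }\xi\ne0.\tag{5}$$

**Phases.** Group the stages into successive phases named $C_1,A_1,C_2,A_2,\dots$. Phases $C_j$ and $A_j$ form cycle $j$. Each phase has a *source* $F$, a *gate* $G$ and a *nominal level* $T^*$:
$$(F,G,T^*)=(C_j,A_j,T_j')\ \text{ in phase }C_j,\qquad (F,G,T^*)=(A_j,B_j,T_{j+1})\ \text{ in phase }A_j.$$
A phase ends with its first stage containing a draw in $G$. Such a draw is a *gate draw*. Draws outside $F\cup G$ are *strays*.

The *level* $t$ is defined by letting $e^t$ start at $0$ and increase by $m_F$ with every draw.

Let $\Gamma_F$ be the mean of $\tilde\theta\tilde\theta'$ under the uniform distribution on $F$. Let $\Delta_F$ be the diagonal matrix whose entries are $1$ for the coordinates $0$ and $y$, the half-widths of $U_j$ for $u$, and $h_F,z_F$ for $h,z$. With $\mathbf e_h,\mathbf e_z$ denoting unit vectors, rescaling the coordinates shows that
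$$\Gamma_F+z_F^2\mathbf e_z\mathbf e_z'\asymp\Delta_F^2,\qquad \Gamma_{C_1}\asymp\Delta_{C_1}^2.\tag{6}$$

The diagonal matrix $P$ starts at $0$ and increases by $m_F\Delta_F^2$ with every draw. In addition, $e^t\mathbf e_h\mathbf e_h'$ is added to it at the end of each phase $C_j$. The values of $t$ and $P$ attached to a draw are those at the start of its stage.

Let $\hat\omega_i$ be the logarithm of the weight of the gate draw in $B_i$. In cycle $j$, let $\Psi$ be $\Psi_j$ with each $\omega_i$ replaced by $\hat\omega_i$. Put $\Psi^*=\Psi_j(T^*)$.

**Good phases.** A phase other than the first is *good* if the following hold, where $t_0$ is its starting level.

*Condition I.* Its strays satisfy $\sum w\,\tilde\theta'P^{-1}\tilde\theta\le e^{-\zeta}$.

*Condition II.* At the end of each of its stages, the sum $M_F$ of $w\tilde\theta\tilde\theta'$ over its draws in $F$ satisfies
$$-e^{-\zeta}P\le M_F-(e^t-e^{t_0})\Gamma_F\le e^{-\zeta}P.$$

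*Condition III.* It ends with exactly one gate draw, whose level and weight satisfy
$$|\Psi(t)-\Psi^*|\le\zeta,\qquad|\log w-t-\log(m_G/m_F)|\le2\zeta.$$

The first phase is *good* if:

- Condition III holds;
- its final level is within $K_0$ of $T_1'$, where $K_0$ is fixed in Lemma 3.5;
- at the end of each of its stages, the draws other than the gate draw contribute between $\frac12e^t\Gamma_{C_1}$ and $2e^t\Gamma_{C_1}$ to $M$.

A stage after the first phase is *regular* if all earlier phases were good, Conditions I and II have held so far in the current phase, and $\Psi(t)\le\Psi^*+\zeta$ at its start. Since the $n_k$ are bounded, such a stage raises the level by less than $e^{-T}$.

### 3.2 The Course of a Phase

The first lemma shows that timing errors do not build up.

**Lemma 3.1** *Suppose all completed phases were good. Then each ended within its own $\eta$ of its nominal level, and $|\hat\omega_i-\omega_i|\le\eta_i$ for $i<j$. In the current phase $\Psi(t)\le\Psi_j(t+\eta)$, and*
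$$|\Psi(t)-\Psi^*|\le\zeta\quad\text{implies}\quad|t-T^*|\le\eta-3\zeta.\tag{7}$$

**Proof.** Use induction on the phases. The bounds on the $\hat\omega_i$ give
$$\Psi_j(t-\eta)+\tfrac32\eta\le\Psi(t)\le\Psi_j(t+\eta)-\tfrac32\eta.$$
Thus $\Psi(T^*+\eta)\ge\Psi^*+\frac32\eta$ and $\Psi(T^*-\eta)\le\Psi^*-\frac32\eta$. The function $\Psi$ is increasing, and Lemma 2.1(i) applies to it with the same proof. Since $\frac32\eta>(3r+1)\zeta$, (7) follows.

If the current phase is good, (7) and Condition III locate its final level. In phase $A_j$ they also give $|\hat\omega_j-\omega_j|\le\eta$. □

We next record the size of $P$ at a regular stage. For a coordinate $l$ of $u$, put $\sigma_l^2=e^{-t}P_{ll}$, and let $v=\prod_l\sigma_l$. Each $\sigma_l^2$ is an average of squared half-widths of $U_1,\dots,U_j$, with weights not depending on $l$. This fact, the concavity of the logarithm and the definition of $P_{hh}$ give
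$$\Lambda^{-1}\le\sigma_l\le1,\qquad\Lambda^{-d/2}\le v\le1,\qquad L^{-2}\le e^{-t}P_{hh}\le3,\qquad P_{zz}\asymp1.\tag{8}$$
For the last relation, the first phase contributes an amount in $[e^{-K_0},e^{K_0}]$. By Table 1, a later phase in cycle $i$ contributes at most $e^{-\delta_i/10}$.

Call a stage *settled* if the level has risen by at least $\zeta$ since the cycle began. This includes all of phase $A_j$, and every stage with $\Psi(t)\ge\Psi^*-\zeta$. Since $e^{-\zeta}\le\Lambda^{-2}\le L^{-2}$,
$$\text{at a settled stage, }e^{-t}P\asymp\Delta_F^2\text{ in all coordinates except }z.\tag{9}$$
It follows that $\sigma_l\le K/\Lambda_{j-1}$ throughout cycle $j\ge2$ for $l\in I_{j-1}\cap I_j$.

The *active draws* are the gate draws in $B_i$ for $j-r-2\le i<j$, together with the gate draw in $A_j$ during phase $A_j$. Let $D$ be their contribution to $M$. Put $x(\theta)=e^tq(\theta)$.

**Lemma 3.2** *At the start of a regular stage, $M\asymp P+D$, $M_{zz}\asymp1$, and*
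$$e^tg(\theta)\approx\frac{e^{\Psi(t)}}{\chi\,v}\,x(\theta)^{-s}\quad\text{for all }\theta.\tag{10}$$
*Here $\chi$ is a number with $1\le\chi\le e^{(\nu+1)\kappa\delta}$. It equals $1$ in phase $C_j$ and whenever $t\ge T_j'+\delta/4$.*

**Proof.** See the appendix. □

Define
$$Z=\{|\theta|\le T,\ |z|>e^{-t/2+\zeta}\},\qquad V(S)=\int_S\min\{f,e^tg\}\,d\theta.$$
Call a box *live* if it is neither $F$ nor $G$ and is not contained in $Z$.

**Lemma 3.3** *At the start of a regular stage:*

*(i) $f/g\le e^{t-\delta/4}$ on $F$.*

*(ii) On $G$, the function $\pi=e^tg\,\mathrm{vol}(G)/m_F$ satisfies $\pi\lesssim\max\{e^{\Psi(t)-\Psi^*},e^{-\delta/5}\}$. If $\Psi(t)\ge\Psi^*-\zeta$, then $\pi\approx e^{\Psi(t)-\Psi^*}$.*

*(iii) $\int_Zg\le e^{-(b+3)T}$ and $\sum_{S\ \mathrm{live}}V(S)\le m_Fe^{-6\zeta}$.*

**Proof.** See the appendix. □

**Lemma 3.4** *Given any past in which all earlier phases were good, a phase of cycle $j$, other than phase $C_1$, is good with probability at least $1-e^{-\zeta_j/2}$.*

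**Proof.** See the appendix. □

**Lemma 3.5** *For $\varepsilon>0$ there are $K_0$ and $N_0$, depending only on $p,\nu,\alpha,c,\varepsilon$, such that the first phase is good with probability at least $1-3\varepsilon/4$ when $n_1\ge N_0$ and $T_1$ is large.*

**Proof.** See the appendix. □

### 3.3 Inconsistency

**Theorem 3.1** *For $\nu,\alpha>0$ there is $p_0(\nu,\alpha)$ with the following property. Let $p\ge p_0$, $c>0$ and $\varepsilon>0$. There is $N_0$ such that, for every bounded sequence of stage sizes with $n_1\ge N_0$ and every starting value $(\mu^{(0)},\Sigma^{(0)})$, one can find a hyperplane $H$ and a continuous $f$ such that:*

- *$f$ is zero on $H$, and is positive and infinitely differentiable off $H$;*
- *$f$ is bounded by a multiple of a normal density.*

*For this $f$, with probability at least $1-\varepsilon$, all of the following hold:*

*a) $\hat E^{(k)}\varphi\to0$ for $\varphi(\theta)=\mathrm{dist}(\theta,H)^2$, although $E\varphi>0$;*

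*b) $\bar w^{(k)}\to0$, although $\int f>0$;*

*c) $\mu^{(k)}$ and $\Sigma^{(k)}$ are bounded, and $\Sigma^{(k)}\ge(n^{(k)})^{-\alpha}\Sigma^{(0)}$ for all $k\ge1$.*

**Proof.** The scheme is equivariant under invertible affine maps, so it suffices to treat the starting value of section 3.1. Take $f$ from section 2.3 and $H=\{z=0\}$. Enlarge $N_0$ so that $N_0>p$ and $N_0^\alpha\ge4$.

For large $T_1$ we have $2\sum_je^{-\zeta_j/2}\le\varepsilon/4$. By Lemmas 3.4 and 3.5, all phases are good with probability at least $1-\varepsilon$. On this event every stage after the first phase is regular, and $t\to\infty$. Lemma 3.2 gives
$$\hat E^{(k)}z^2=M_{zz}/M_{00}\le Ke^{-t},$$
which proves a). It also gives $\mathrm{tr}\,M\le KM_{00}$, so $\mu^{(k)}$ and $\Sigma^{(k)}$ are bounded.

At a regular stage, $M_{00}\le e^{T+O(r\delta)}\le e^{2T}$. The preceding phase raised $e^t$ by more than $1$, and its source had mass at most $e^{-bT/2}$. Hence $n^{(k)}\ge e^{bT/2}$, and
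$$M_{00}\le(n^{(k)})^{4/b}.$$
Since $4/b\le1/6$, this proves b).

Finally, Schur complements respect the matrix order. Before the first phase ends, this gives $\Sigma^{(k)}\ge\Sigma^{(0)}/4$. From its end onwards $M\ge\Gamma_{C_1}$, so $\Sigma^{(k)}\ge\Sigma^{(0)}/M_{00}$. Since $4/b\le\alpha$, c) follows. □

**Corollary 3.1** *Theorem 3.1 remains true for any modified scheme that agrees with (1) as long as $\Sigma^{(k)}\ge(n^{(k)})^{-\alpha}\Sigma^{(0)}$.*

**Proof.** On the event of the theorem, the modification is never used. □

## 4 Conclusions and Generalizations

The integrand of Theorem 3.1 has moments of all orders and the same support as the importance functions. Its weights are bounded uniformly over every compact set of parameters, and ordinary importance sampling is consistent with any fixed member of the family. Thus Assumption III cannot be replaced by its local version, even for the $t$ family with moment matching. In this example it is the adaptation that destroys consistency.

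The theorem supports the advice to monitor the parameters. Part c) shows, however, that the approach to the boundary can be slow. Mixing a fixed proportion of $g^{(0)}$ into every importance function restores the uniform bound on the weights for such integrands.

The construction has limits. The dimension $p_0$ is very large, and nothing is claimed for the two- and three-dimensional examples of Oh and Berger. The integrand is tailored to the starting value and to the bound on the stage sizes, and the phases last far longer than any practical run. We have not determined the smallest dimension in which failure occurs, or whether it can occur for an integrand that is continuous and strictly positive everywhere.

## APPENDIX

### Proof of Lemma 3.2

**i) Comparison of matrices.** Let $P^\circ$ be $P$ without the extra terms $e^t\mathbf e_h\mathbf e_h'$. Let $M^\circ$ be the contribution of the first phase, excluding its gate draw, plus $m_F\Gamma_F$ for each later draw. Then $M^\circ\ge\mathbf e_z\mathbf e_z'/K$, and the later draws have $\sum m_Fz_F^2\le1$. By (6), $M^\circ\asymp P^\circ$.

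Let $D^*$ be the contribution of all gate draws. Consider the latest gate draw in a box $A_i$, and let $t_1$ be the final level of its phase. Its weight is at least $e^{t_1}$. Write $\tilde\theta=h\mathbf e_h+\rho$. By (8), (9) and Table 1, $\rho'(P^\circ)^{-1}\rho\le Ke^{-t_1}$. Since $h\ge1$,
$$e^{t_1}\mathbf e_h\mathbf e_h'\le2w\tilde\theta\tilde\theta'+2KP^\circ.$$
Also $P-P^\circ\le2e^{t_1}\mathbf e_h\mathbf e_h'$. Therefore $M^\circ+D^*\asymp P+D^*$.

The matrix $P$ only increases. Conditions I and II thus give
$$\pm(M-M^\circ-D^*)\le4\sum_ie^{-\zeta_i}\,P.$$
The coefficient tends to zero as $T_1\to\infty$, so $M\asymp P+D^*$.

**ii) Old gate draws.** By Lemma 3.1, the gate draw in $A_i$ has $\log w\le T_i'+\eta_i+\delta_i/10$, and the gate draw in $B_i$ has $\log w\le\omega_i+\eta_i$. Table 1 then gives
$$wz^2\le e^{-\delta_i/2}\ \text{ for both},\qquad wh^2\le e^{-\delta_i/2}\ \text{ for the draw in }B_i.\tag{11}$$
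The draw in $A_i$ has $w\tilde\theta'P^{-1}\tilde\theta\le e^{-\delta_i/4}$ at the end of cycle $i$, and hence afterwards. An inactive draw in $B_i$ has $w\le e^{t-\delta}$, so it satisfies the same bound by (8) and (11).

Summing these bounds gives $D^*-D\le P$. Thus $M\asymp P+D$, and $M_{zz}\asymp1$ by (11).

**iii) The determinant.** Form a matrix whose columns are the coordinates $(y_1,\dots,y_R,h)$ of the active draws and of an arbitrary point of $B_j$. There are at most $r+4\le R$ columns. Up to an error of at most $1/(4R)$ in each entry, they are multiples of distinct unit vectors, by factors at least $1$. The error matrix has norm at most $1/2$, so
$$\text{the least singular value of this matrix is at least }1/2.\tag{12}$$

Let $X$ have the active $\tilde\theta$ as columns, and let $W$ be the diagonal matrix of their weights. Then
$$|P+D|=|P|\,\big|I+W^{1/2}X'P^{-1}XW^{1/2}\big|.$$
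By (8) and (12), $X'P^{-1}X\ge e^{-t}I/12$. The second factor is therefore at least $\prod(1+we^{-t}/12)$. By Hadamard's inequality, (8) and (11), it is at most $\prod K(1+\Lambda^2we^{-t})$. Hence
$$|M|^{1/2}\approx e^{pt/2}\,v\prod\max\{1,we^{-t}\}^{1/2}.$$

Moreover, $M_{00}$ is within a factor $K$ of the largest of $e^t$ and the active weights. For $j\ge2$ this largest value is $e^{\hat\omega_{j-1}}$. Substitution in (4) gives (10).

The factor $\chi$ accounts for the gate draw in $A_j$ when it is active. It equals $\max\{1,we^{-t}\}$ raised to the power $1/2$ if $j\ge2$, and to the power $\nu/2$ if $j=1$. This draw has $we^{-t}\le e^{2\kappa\delta}$ and $\log w<T_j'+\delta/4$, which gives the stated properties of $\chi$. □

### Proof of Lemma 3.3

We repeatedly use $x(\theta)\le Ke^t\tilde\theta'P^{-1}\tilde\theta$, together with $e^tz^2\le4$ on $F\cup G$.

**i) The source.** On $C_j$ we have $x\le K\Lambda^2$ by (8). By Lemmas 2.1 and 3.1, $\Psi(t)\ge-4.5T+O(r\delta)$. Then (2) and (10) give
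$$\log(e^{-t}f/g)\le(4.5-b)T+4.5T+8T+O(r\delta)\le-\delta.$$

In phase $A_j$ we have $x\le K$ on $A_j$, $v\asymp\mathrm{vol}(U_j)$, and $\Psi(t)\ge\Psi_j(T_j')-\zeta$. Hence
$$e^{-t}f/g\lesssim\chi\,(m_{A_j}/a_{A_j})\,e^{-\Psi(t)}\le e^{(\nu+2)\kappa\delta-\delta/2+\zeta}=e^{-0.4\delta+\zeta}.$$
This proves (i).

**ii) The gate.** In phase $C_j$, (10) and Table 1 give
$$\pi\approx e^{\delta/2+\Psi(t)-\Psi^*}\,x^{-s}\,\mathrm{vol}(U_j)/v.$$
By (11), $M_{hh}\le KP_{hh}$. So (5) gives $x\ge e^t/(KP_{hh})$ on $A_j$.

At a settled stage it follows that $x\asymp L^2$, and so $\pi\approx e^{\Psi(t)-\Psi^*}$. At an unsettled stage, $x\ge1/K$, $\mathrm{vol}(U_j)\le Kv$, and
$$\Psi(t)\le\Psi_j(T+2\eta+\zeta)\le\Psi^*-0.7\delta.$$
Hence $\pi\lesssim e^{-\delta/5}$ there.

In phase $A_j$, let $\theta\in B_j$. By (12) there is a vector $\xi$, supported on the $y$ and $h$ coordinates, with $|\xi|\le2$, $\xi'\tilde\theta=1$ and $D\xi=0$. Then (5) gives $x(\theta)\ge1/K$, while (9) gives $x(\theta)\le K$. Thus $\pi\approx e^{\Psi(t)-\Psi^*}/\chi$. If $\Psi(t)\ge\Psi^*-\zeta$, then $\chi=1$ by (7). This proves (ii).

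**iii) The set $Z$.** On $Z$, (5) gives $x\ge e^tz^2/M_{zz}\ge e^{2\zeta}/K$. Also $\mathrm{vol}(Z)\le(2T)^p$. By (8) and (10),
$$\int_Zg\lesssim e^{5T-2s\zeta}.$$
Since $\zeta=24T/r^4$, the required bound holds for large $p$.

**iv) Old and light boxes.** A box lies in $Z$ once $t>-2\log z_S+2\zeta$. Since $t\ge T-\eta$, this is the case for $C_i$ with $i<j$, for $A_i$ with $i<j-1$, and for $B_i$ with $i<j-r-2$.

Always $V(S)\le m_S$. For $i>j$ we have $T_i-T_j\ge\delta_i/2$, and for $i>j+r+2$ we have $T_i-T_j\ge r\delta_i/2$. So the boxes $C_i,A_i$ with $i>j$ and the boxes $B_i$ with $i>j+r+2$ have total mass at most $m_Fe^{-\delta}$. In phase $A_j$, the box $C_j$ has mass $m_Fe^{-\kappa\delta}$.

It remains to treat $A_{j-1}$ and the boxes $B_i$ with $|i-j|\le r+2$.

**v) A volume estimate.** Let $S$ be one of these remaining boxes, with half-widths $\tau_l$ in the $u$ coordinates. Put $\beta=e^{\Psi(t)}/(vf_S)$, so that $|\log\beta|=O(T)$.

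*Claim:* for every set $I$ of more than $R$ coordinates of $u$,
$$V(S)\lesssim m_S\,\beta^{|I|/d}\prod_{l\in I}\sigma_l/\tau_l.\tag{13}$$

*Proof:* Let $\theta$ be uniform on $S$, and put $\bar u=(u_l/\sigma_l)_{l\in I}$. Choose a subspace of dimension $2\gamma=|I|-R$ orthogonal to the vectors $\bar u$ of all active draws, and let $\Pi$ be the projection onto it. By (5) and $M\le K(P+D)$,
$$x(\theta)\ge|\Pi\bar u|^2/K.$$
The vector $\bar u$ is uniform on a box of volume $\prod_I2\tau_l/\sigma_l$, which lies in the ball of radius $\sqrt p\,\Lambda$. For every $\lambda>0$, therefore,
$$\Pr(x\le\lambda)\le K\Lambda^R\lambda^\gamma\prod_I\sigma_l/\tau_l.$$
Since $\Lambda^R\approx1$ and $\gamma<s$, (10) gives
$$V(S)\lesssim m_S\int_0^1\Pr\{x\le(\beta/\lambda)^{1/s}\}\,d\lambda\lesssim m_S\,\beta^{\gamma/s}\prod_I\sigma_l/\tau_l.$$
Finally, $p\,\big|\gamma/s-|I|/d\big|$ is bounded in terms of $r$ and $\nu$. Hence $\beta^{\gamma/s}\approx\beta^{|I|/d}$, which proves the claim.

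**vi) Boxes that are too thin.** Taking $I$ to be all the coordinates of $u$ in (13) gives
$$V(S)\lesssim a_Se^{\Psi(t)}.\tag{14}$$

If $A_{j-1}$ is live, or if the stage is unsettled, then $t+\eta\le T+\delta/5$. Lemmas 2.1(iii) and 3.1 then give $\Psi(t)\le\Psi_{j-1}(T'_{j-1})-c_0r\delta$. By (14) and Table 1,
$$V(S)\le m_Fe^{-c_0r\delta+O(\delta)}\le m_Fe^{-\delta}.$$
This holds for $S=A_{j-1}$ whenever it is live, and for $S=B_{j-1}$ at unsettled stages.

The box $B_j$ can be live only in phase $C_j$. There
$$\Psi(t)\le\Psi_j(T_j')+\zeta\le\Psi_j(T_{j+1})-0.75\delta+\zeta,$$
so (14) gives $V(B_j)\le m_Fe^{-\delta/2}$.

**vii) Boxes of the wrong shape.** Two cases remain for $B_i$ with $|i-j|\le r+2$.

- If the stage is settled and $i\ne j$, choose $I\subset I_j\setminus I_i$ with $|I|=d/8$.
- If the stage is unsettled and $i\ne j-1,j$, choose $I=(I_{j-1}\cap I_j)\setminus I_i$, which also has $d/8$ elements.

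These choices are possible because the indices involved are distinct modulo $R$. In both cases $\tau_l=1$ on $I$, and $\prod_I\sigma_l\le e^{-T+O(\delta)}$ by (9) and the remark following it.

By (2) and (8),
$$\log\beta\le1.5T+4T+T/2+O(r\delta)=6T+O(r\delta).$$
Also $m_{B_i}\le m_Fe^{O(r\delta)}$. Hence (13) gives
$$V(B_i)\le m_Fe^{-T/4+O(r\delta)}\le m_Fe^{-\delta}.$$

The bounds in iv), vi) and vii) add up to at most $Km_Fe^{-\kappa\delta}\le m_Fe^{-6\zeta}$. This completes the proof of (iii). □

### Proof of Lemma 3.4

Follow the phase until it ends or reaches a stage that is not regular. All sums below are over the draws made up to that time, and Lemma 3.3 applies to each of them. By Lemma 3.1 the level rises by at most $\delta/2+2\eta$, in steps smaller than $e^{-T}$. Therefore
$$\sum m_Fe^{-t}\le\delta,\qquad\text{and there are at most }e^{(b+2)T}\text{ draws}.\tag{15}$$

**i) Condition I.** The probability that any draw falls in $Z$ is at most $e^{-T}$.

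A point outside $Z$ and outside all the boxes lies in $Q_j$. Since $P\ge I/K$, (3) and (15) show that such draws contribute at most $Ke^{-T}$ to the expected value of the sum in Condition I.

For one draw, the conditional expectation of $\min\{we^{-t},1\}1_S$ is $e^{-t}V(S)$. The sum of $\min\{we^{-t},1\}$ over the draws in live boxes thus has expectation at most $\delta e^{-6\zeta}$. Except with probability $\delta e^{-\zeta}$, this sum is at most $e^{-5\zeta}$, in which case none of its terms is truncated.

At points of the boxes outside $Z$,
$$e^t\tilde\theta'P^{-1}\tilde\theta\le K(\Lambda^2+e^{2\zeta})\le e^{3\zeta}.$$
The draws in live boxes then contribute at most $e^{-2\zeta}$. So Condition I is violated with probability $\lesssim e^{-\zeta}$.

**ii) Condition II.** The matrices
$$\Delta_F^{-1}\big(w\tilde\theta\tilde\theta'1_F-m_F\Gamma_F\big)\Delta_F^{-1}$$
are martingale differences. By Lemma 3.3(i), their entries have conditional variance at most $Km_Fe^{t-\delta/4}$.

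For an integer $l$, the draws of level at most $l$ have total variance at most $Ke^{2l-\delta/4}$. By Doob's inequality, their partial sums all have norm at most $e^{l-1-2\zeta}$, except with probability $Ke^{4\zeta-\delta/4}$. At most $\delta$ values of $l$ are needed. Outside these exceptional events, at the end of each stage,
$$\pm\{M_F-(e^t-e^{t_0})\Gamma_F\}\le e^{t-2\zeta}\Delta_F^2\le K\Lambda^2e^{-2\zeta}P\le e^{-\zeta}P.$$

**iii) Condition III.** A draw falls in $G$ with conditional probability $m_Fe^{-t}$ times the average of $\pi$ over $G$. By (15) and Lemma 3.3(ii), the probability of a gate draw while $\Psi(t)<\Psi^*-\zeta$ is $\lesssim e^{-\zeta}$.

The levels with $\Psi^*+\zeta/2\le\Psi(t)\le\Psi^*+\zeta$ fill an interval of length at least $\zeta/(2r)$. The draws needed to cross it have $\sum m_Fe^{-t}\ge1$ and $\pi\ge e^{\zeta/3}$. The probability of crossing it through regular stages without a gate draw is thus at most $\exp(-e^{\zeta/3})$.

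Since the stage sizes are bounded, the probability of a second gate draw in the final stage is at most $e^{-T}$. The gate draw has weight $e^tm_G/(m_F\pi)$, and $|\log\pi|\le2\zeta$ whenever $|\Psi(t)-\Psi^*|\le\zeta$.

Outside the exceptional events in i)–iii), no irregular stage is reached and the phase is good. These events have total probability $\lesssim e^{-\zeta}$, which is less than $e^{-\zeta/2}$. □

### Proof of Lemma 3.5

Write $m=m_{C_1}$ and $\Gamma=\Gamma_{C_1}$, so that $e^t=nm$ after $n$ draws. Follow the phase until it ends, or its two-sided matrix bound fails, or another stage would take the level above $T_1'+K_0$. Up to that time (4) gives $g\asymp g^{(0)}$. The constants $K$ in i) and ii) below do not depend on $K_0$ or on the stage sizes.

**i) The source.** On $C_1$ the weights are at most $Km$. Apply Doob's inequality to the martingale with differences
$$\Gamma^{-1/2}\big(w\tilde\theta\tilde\theta'1_{C_1}-m\Gamma\big)\Gamma^{-1/2}$$
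on each range $2^in_1\le n\le2^{i+1}n_1$. Except with probability $K/n_1$, the draws in $C_1$ contribute between $\frac34nm\Gamma$ and $\frac54nm\Gamma$ for all $n\ge n_1$ considered. Choose $N_0$ so that $K/N_0\le\varepsilon/4$.

**ii) The gate.** On $A_1$, (4) and (6) give $g\asymp L^{-2s}/\mathrm{vol}(C_1)$. Since $\Psi_1(t)=3t/2$ and $L^{2s-1}=e^{\delta/2}$, Table 1 yields
$$\int_{A_1}g\asymp me^{-T_1'},\qquad w\asymp e^{T_1'}m_{A_1}/m\ \text{ on }A_1.$$
The probability of a gate draw before level $T_1'-K_0$, or of reaching the upper limit without one, is therefore at most $Ke^{-K_0}+\exp(-e^{K_0}/K)$. Choose $K_0$ to make this at most $\varepsilon/4$.

The probability of a second gate draw in the same stage tends to zero as $T_1\to\infty$. The inequalities in Condition III hold for large $T_1$, because their left sides are bounded while $\zeta_1\to\infty$.

**iii) The strays.** The density $g^{(0)}$ corresponds to $M=e^{T_1'}\Gamma$. With $t=T_1'$, $P=e^t\Delta_{C_1}^2$ and $D=0$, this matrix satisfies (8), (9) and the conclusions of Lemma 3.2. The proof of Lemma 3.3(iii) therefore applies to $g^{(0)}$ at level $T_1'$. Use $Z$ and the live boxes of that level.

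The probability of a draw in $Z$ is at most $Ke^{-T}$. Since $nm\le e^{T_1'+K_0}$, the $n$th draw satisfies
$$E\big[\min\{w/(nm),1\}\,1_{\text{live boxes}}\ \big|\ \text{past}\big]\le Ke^{-6\zeta}/n.$$
Here $\sum1/n=O(T)$, and $\tilde\theta'\Gamma^{-1}\tilde\theta\le e^{3\zeta}$ at points of the boxes outside $Z$. On $Q_1$ we use (3) together with $\tilde\theta'\Gamma^{-1}\tilde\theta\le Ke^{T_1'}(1+|\theta|^2)$.

As in the proof of Lemma 3.4, Markov's inequality now shows that
$$\sum_{\text{strays}}w\,\tilde\theta'\Gamma^{-1}\tilde\theta/(nm)\le1/4$$
with probability tending to one as $T_1\to\infty$, where $n$ is the number of the draw. On this event, the strays among the first $n$ draws contribute at most $nm\Gamma/4$ to $M$.

Together, i)–iii) show that the first phase is good, except with probability at most $3\varepsilon/4$. □
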